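# A short proof of the complexity bounds for an inexact stochastic SQP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Neill and Tang proved worst-case complexity bounds for a two-stepsize sequential quadratic programming (SQP) method that minimizes a stochastic objective under deterministic, possibly rank-deficient, equality constraints. We give a short, self-contained proof of these bounds that needs no merit function. The constraint violation alone controls the sum of the squared steps, and once that sum is bounded, the objective is handled as in unconstrained stochastic gradient descent. One argument covers all three cases of their analysis, with exact or inexact tangential steps. It gives complexity $\mathcal O(\epsilon_c^{-2})$ for the infeasibility measure, $\mathcal O(\epsilon_c^{-1})$ under LICQ, and $\mathcal O(\epsilon_L^{-4})$ for the gradient of the Lagrangian under their merit parameter assumption. It also shows that the stepsize need not depend on the merit parameter or on the Lipschitz constant of the objective gradient.

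## 1. Introduction

The problem studied here is
$$
\min_{x\in\mathbb R^n}\ f(x)=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad c(x)=0, \tag{1.1}
$$
where $c:\mathbb R^n\to\mathbb R^m$ and its Jacobian $J$ can be evaluated exactly, while $\nabla f$ can only be sampled. Problems of this kind arise when a model is fitted to data under exact physical constraints. Redundant constraints then make $J$ rank deficient.

Berahas, Curtis, Robinson and Zhou [2] introduced a stochastic SQP method for (1.1) under the linear independence constraint qualification (LICQ). It was extended to rank-deficient Jacobians in [1] through the Byrd–Omojokun splitting [7] of the step into normal and tangential components. O'Neill [8] observed that only the tangential component needs a small stepsize. O'Neill and Tang [9] combined the two ideas and obtained complexity bounds without a constraint qualification.

The main theorem of [9], Theorem 3.11 there, follows the approach of [8]. It is reached after nine lemmas, by way of the merit function $\tau f+\|c\|$, a local model of that function, and the reduction in the model. Separate descent estimates then treat a vanishing merit parameter and inexact solves. Lyapunov functions that combine $f$ and $\|c\|$ also drive the analyses of related full-rank methods in [4], [10, Section 3] and [11]. In [9], this approach requires a stepsize that depends on the unknown parameter $\tau$, a drawback that its authors point out.

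### 1.1. Contributions

We bound the steps before looking at the objective. Let $D$ be the total predicted decrease of $\|c\|$, and let $S$ be the sum of the squared steps. Taylor's theorem for $c$ bounds $D$ in terms of $S$, and the Cauchy decrease condition bounds $S$ in terms of $D$. Together they bound both. Taylor's theorem for $f$ then has a remainder that is already known to be bounded, so nothing has to be balanced against a merit parameter.

- **One proof for all cases.** Every complexity bound of [9] follows from the three scalar inequalities of Lemma 3.2. Inexact solves change only their constants. The explicit inequality of [9, Theorem 3.11] is recovered as well; Remarks 3.8 and 4.4 compare the constants and record some corrections.
- **A weaker stepsize condition.** All the rates hold under the condition that [9] uses for feasibility alone. It involves neither $\tau$ nor the Lipschitz constant of $\nabla f$.
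- **A by-product.** We obtain a first-order bound when the merit parameter vanishes, a case in which [9] gives none.

| Case | Assumption | First-order | Infeasibility | In [9] | Here |
|---|---|---|---|---|---|
| I | merit parameter bounded below | $\mathcal O(\epsilon_L^{-4})$ | $\mathcal O(\epsilon_c^{-2})$ | 3.11–3.13 | 3.3, 3.5 |
| II | LICQ | $\mathcal O(\epsilon_L^{-4})$ | $\mathcal O(\epsilon_c^{-1})$ | 3.17 | 3.6 |
| III | neither | see Corollary 3.7 | $\mathcal O(\epsilon_c^{-2})$ | 3.19 | 3.3 |

*Table 1. The bounds proved in this paper. Infeasibility is measured by $\|c\|$ in Case II and by $\|J^Tc\|$ otherwise. Theorem 4.3 extends each row to inexact solves.*

The individual estimates have precedents, although we prove everything we use. The Cauchy estimate is classical [6, Chapter 4] and is used in this setting in [1, 9]. The moment bounds for the tangential step, the identity in Lemma 3.1(d), and the treatment of a sample-dependent stepsize come from [8, Lemmas 3, 6 and 8]. The estimate for $f$ follows the pattern of Ghadimi and Lan [3].

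The closest precedent is [9, Lemma 3.18 and Theorem 3.19], where $\|c\|$ alone is telescoped, but only as a fallback for Case III. Our observation is that this estimate also bounds $S$ and can therefore carry the whole analysis. For other algorithms, related ideas appear in the analysis without a Lyapunov function in [10, Theorem 4] and in the separate feasibility guarantees of [5]. Both assume regularity of the constraints.

### 1.2. Organization

Section 2 recalls the setting and the algorithm. Section 3 proves the bounds for exact solves, Section 4 treats inexact solves, and Section 5 concludes. The algorithm is unchanged, so we refer to [9] for numerical experiments.

### 1.3. Notation

Norms are Euclidean, and $A^+$ is the pseudoinverse of $A$. We write $f_k,\nabla f_k,c_k,J_k$ for values at the iterate $x_k$. Sums run over $k=0,\dots,K-1$, and
$$
\operatorname{avg}X_k:=\frac1K\sum_k\mathbb E[X_k].
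$$
This is the expectation of $X_k$ at an index drawn uniformly and independently of the run. Constants in the assumptions and in $\mathcal O(\cdot)$ are deterministic and do not depend on $K$.

## 2. Problem Statement and Algorithm Description

We work in the setting of [9]. Assumptions 2.1–2.3 are in force throughout.

**Assumption 2.1.** The iterates lie in an open convex set on which $f$ and $c$ are continuously differentiable, $\nabla f$ is $L$-Lipschitz, $J$ is $\Gamma$-Lipschitz, and
$$
f\ge f_{\inf},\qquad \|\nabla f\|\le\kappa_g,\qquad \|c\|\le\kappa_c,\qquad \|J\|\le\kappa_J .
$$
The constants $L,\Gamma,\kappa_g,\kappa_c,\kappa_J$ are positive.

### 2.1. Step computation and algorithm

Fix $x_0$, positive parameters $\omega,\nu,\theta,\kappa_\beta$ with $\nu+\theta\kappa_\beta\le1$, a number $\epsilon_v\in(0,1]$, and a deterministic sequence $\beta_k\in(0,\kappa_\beta]$.

**Algorithm 2.1** ([9]). For $k=0,\dots,K-1$:

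1. Choose a normal step $v_k\in\operatorname{Range}(J_k^T)$ with $\|v_k\|\le\omega\|J_k^Tc_k\|$ that satisfies the Cauchy decrease condition
$$
\delta_k:=\|c_k\|-\|c_k+J_kv_k\|\ \ge\ \epsilon_v\max_{0\le t\le\omega}\big(\|c_k\|-\|c_k-tJ_kJ_k^Tc_k\|\big). \tag{2.1}
$$
2. Choose a symmetric matrix $H_k$, draw a gradient estimate $g_k$, and compute the tangential step $u_k$ from
$$
H_ku_k+J_k^Ty_k=-(g_k+H_kv_k),\qquad J_ku_k=0. \tag{2.2}
$$
3. Choose $\alpha_k\in[\nu,\nu+\theta\beta_k]$. Set $s_k=\alpha_k(v_k+\beta_ku_k)$ and $x_{k+1}=x_k+s_k$.

Note that $\alpha_k\le1$ and that $\alpha_k$ may depend on $g_k$. Let $\mathbb E_k$ denote expectation conditioned on everything determined before $g_k$ is drawn, including $x_k$, $v_k$ and $H_k$.

**Assumption 2.2.** There are $\kappa_H,\zeta>0$ such that $\|H_k\|\le\kappa_H$ and $z^TH_kz\ge\zeta\|z\|^2$ for all $k$ and all $z\in\operatorname{Null}(J_k)$.

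**Assumption 2.3.** For all $k$, $\mathbb E_k[g_k]=\nabla f_k$ and $\mathbb E_k\|g_k-\nabla f_k\|^2\le M$.

## 3. Convergence Analysis

Let $(\bar u_k,\bar y_k)$ solve (2.2) with $\nabla f_k$ in place of $g_k$. These are the "true" quantities of [9]. The gradient of the Lagrangian is
$$
\ell_k:=\nabla f_k+J_k^T\bar y_k=-H_k(\bar u_k+v_k), \tag{3.1}
$$
whichever multiplier $\bar y_k$ is selected. We also set
$$
q_k:=\bar u_k^TH_k\bar u_k\ge\zeta\|\bar u_k\|^2,\qquad w_k:=\nabla f_k^T(v_k+\beta_k\bar u_k)+\beta_kq_k .
$$
The slope of $f$ along the noise-free direction is thus $-\beta_kq_k+w_k$. The first term is the gain from the tangential step, and the second is the cost of the normal step.

### 3.1. Preliminary results

Define
$$
\kappa_v=\tfrac{\epsilon_v}{2}\min\{\omega,\kappa_J^{-2}\},\qquad \mu=\omega^2\kappa_c/\kappa_v,\qquad V=\omega\kappa_J\kappa_c,
$$
$$
\kappa_u=(\kappa_g+\kappa_HV)/\zeta,\qquad \kappa_w=\omega(\kappa_g+\kappa_\beta\kappa_H\kappa_u).
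$$
Step 1 gives $\|v_k\|\le V$, and taking $t=0$ in (2.1) gives $\delta_k\ge0$.

**Lemma 3.1.** *For every $k$:*

*(a) $\kappa_v\|J_k^Tc_k\|^2\le\|c_k\|\delta_k$, and hence $\|v_k\|^2\le\mu\delta_k$;*

*(b) $\|\bar u_k\|\le\kappa_u$, $\ \mathbb E_k[u_k]=\bar u_k$, and $\mathbb E_k\|u_k-\bar u_k\|^2\le M/\zeta^2$;*

*(c) $\|\ell_k\|^2\le\kappa_H^2(q_k/\zeta+\mu\delta_k)$;*

*(d) $w_k=(\nabla f_k-\beta_kH_k\bar u_k)^Tv_k\le\kappa_w\|J_k^Tc_k\|$.*

*Proof.* We drop the index $k$.

(a) Let $t=\min\{\omega,\kappa_J^{-2}\}$ and $z=c-tJJ^Tc$. Then
$$
2\|c\|(\|c\|-\|z\|)\ge\|c\|^2-\|z\|^2=2t\|J^Tc\|^2-t^2\|JJ^Tc\|^2\ge t\|J^Tc\|^2 .
$$
Now apply (2.1), and then $\|v\|\le\omega\|J^Tc\|$.

(b) Let the columns of $Z$ be an orthonormal basis of $\operatorname{Null}(J)$. Put $P=Z(Z^THZ)^{-1}Z^T$, with $P=0$ if the null space is trivial. Then
$$
\|P\|\le1/\zeta,\qquad PJ^T=0,\qquad PHz=z\ \text{ for all } z\in\operatorname{Null}(J). \tag{3.2}
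$$
Applying $P$ to (2.2) gives $u=-P(g+Hv)$, and likewise $\bar u=-P(\nabla f+Hv)$. The claims follow from $\|v\|\le V$ and Assumption 2.3.

(c) Since $\bar u\perp v$, (3.1) gives $\|\ell\|^2\le\kappa_H^2(\|\bar u\|^2+\|v\|^2)$. Use $\|\bar u\|^2\le q/\zeta$ and (a).

(d) Multiplying (3.1) by $\bar u^T$ gives $\nabla f^T\bar u+q=-\bar u^THv$, which is the identity. The bound follows from (b) and $\|v\|\le\omega\|J^Tc\|$. ∎

The value of $\kappa_v$ matters only through (a). Any other positive constant for which (a) holds may be used instead.

### 3.2. Three inequalities and the main theorem

The analysis concerns the sums
$$
D=\sum_k\mathbb E[\alpha_k\delta_k],\qquad S=\sum_k\mathbb E\|s_k\|^2,\qquad Q=\sum_k\mathbb E[\alpha_k\beta_kq_k],\qquad W=\sum_k\mathbb E[\alpha_kw_k].
$$
They are finite, because $\delta_k$, $q_k$, $w_k$, $v_k$ and $\mathbb E\|u_k\|^2$ are bounded. Put
$$
B=\sum_k\beta_k^2,\qquad \kappa_S=\theta^2V^2+\kappa_u^2+M/\zeta^2,\qquad \kappa_N=\theta\kappa_g\sqrt M/\zeta .
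$$

**Lemma 3.2.** *We have*
$$
D\le\|c_0\|+\tfrac\Gamma2S, \tag{3.3}
$$
$$
S\le2\nu\mu D+\kappa_SB, \tag{3.4}
$$
$$
Q\le f_0-f_{\inf}+W+\tfrac L2S+\kappa_NB. \tag{3.5}
$$

*Proof.* Since $J_ku_k=0$, we have $c_k+J_ks_k=(1-\alpha_k)c_k+\alpha_k(c_k+J_kv_k)$. Taylor's theorem and the triangle inequality give
$$
\|c_{k+1}\|\le\|c_k\|-\alpha_k\delta_k+\tfrac\Gamma2\|s_k\|^2 .
$$
Summing and taking expectations proves (3.3).

Next, $\alpha_k^2\le2\nu\alpha_k+(\alpha_k-\nu)^2\le2\nu\alpha_k+\theta^2\beta_k^2$. By orthogonality and Lemma 3.1(a),
$$
\|s_k\|^2=\alpha_k^2\|v_k\|^2+\alpha_k^2\beta_k^2\|u_k\|^2\le2\nu\mu\,\alpha_k\delta_k+\beta_k^2\big(\theta^2V^2+\|u_k\|^2\big).
$$
Lemma 3.1(b) gives $\mathbb E\|u_k\|^2\le\kappa_u^2+M/\zeta^2$, and (3.4) follows.

Finally, Taylor's theorem and the definition of $w_k$ give
$$
f_{k+1}\le f_k-\alpha_k\beta_kq_k+\alpha_kw_k+\tfrac L2\|s_k\|^2+\alpha_k\beta_k\nabla f_k^T(u_k-\bar u_k).
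$$
Because $\mathbb E_k[u_k-\bar u_k]=0$, the expectation of the last term is unchanged when $\alpha_k$ is replaced by $\alpha_k-\nu\in[0,\theta\beta_k]$. That expectation is therefore at most $\theta\beta_k^2\kappa_g\,\mathbb E\|u_k-\bar u_k\|\le\kappa_N\beta_k^2$. Summing and using $f_K\ge f_{\inf}$ proves (3.5). ∎

Inequalities (3.3) and (3.4) involve only the two unknowns $D$ and $S$. We solve them under the stepsize condition
$$
2\nu\mu\Gamma\le1, \tag{3.6}
$$
which is the one used for Case III in [9].

**Theorem 3.3.** *Let (3.6) hold, and put $R=2\|c_0\|+\Gamma\kappa_SB$. Then*
$$
D\le R,\qquad S\le2R/\Gamma,\qquad Q\le f_0-f_{\inf}+LR/\Gamma+\kappa_NB+W. \tag{3.7}
$$
*If moreover $\beta_k=\eta/\sqrt K\le\kappa_\beta$ for a fixed $\eta>0$, then*
$$
\operatorname{avg}\|J_k^Tc_k\|^2\le\frac{\kappa_cD}{\nu\kappa_vK}=\mathcal O\Big(\frac1K\Big), \tag{3.8}
$$
$$
\operatorname{avg}\|\ell_k\|^2\le\frac{\kappa_H^2}{\nu}\Big(\frac{Q}{\zeta\eta\sqrt K}+\frac{\mu D}{K}\Big)=\mathcal O\Big(\frac{1+\max\{W,0\}}{\sqrt K}\Big). \tag{3.9}
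$$

*Proof.* Substituting (3.4) into (3.3) gives $D\le\frac12R+\nu\mu\Gamma D\le\frac12R+\frac12D$, so $D\le R$. Then (3.4) gives $S\le R/\Gamma+\kappa_SB\le2R/\Gamma$, and (3.5) gives the bound on $Q$.

For $\beta_k=\eta/\sqrt K$ we have $B=\eta^2$, so $R$ does not depend on $K$. Since $\alpha_k\ge\nu$,
$$
\operatorname{avg}\delta_k\le\frac{D}{\nu K},\qquad \operatorname{avg}q_k\le\frac{Q}{\nu\eta\sqrt K}. \tag{3.10}
$$
Parts (a) and (c) of Lemma 3.1 now give (3.8) and (3.9). ∎

By Jensen's inequality, (3.8) gives $\operatorname{avg}\|J_k^Tc_k\|\le\epsilon_c$ with $K=\mathcal O(\epsilon_c^{-2})$ in all three cases. Likewise, (3.9) gives $\operatorname{avg}\|\ell_k\|\le\epsilon_L$ with $K=\mathcal O(\epsilon_L^{-4})$ whenever $W$ is bounded above. It remains to bound $W$.

### 3.3. Case I: The merit parameter is bounded below

The following is Assumption 3.8 of [9], where $\tau$ is written $\tau_{\min}$.

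**Assumption 3.4.** There are $\tau>0$ and $\sigma\in(0,1)$ such that $\tau w_k\le(1-\sigma)\delta_k$ for all $k$.

For this case, [9] imposes the following condition, which is stronger than (3.6):
$$
2\nu\mu(\tau L+\Gamma)\le\sigma. \tag{3.11}
$$

**Corollary 3.5.** *Let Assumption 3.4 hold.*

*(a) If (3.6) holds and $\beta_k=\eta/\sqrt K$, then $\operatorname{avg}\|\ell_k\|^2=\mathcal O(K^{-1/2})$.*

*(b) If (3.11) holds, then for any $\{\beta_k\}$, with $\kappa_1=\frac12(\tau L+\Gamma)\kappa_S+\tau\kappa_N$,*
$$
\sum_k\mathbb E\Big[\alpha_k\beta_k\tau q_k+\frac{\alpha_k\sigma\kappa_v}{2\kappa_c}\|J_k^Tc_k\|^2\Big]\le\tau Q+\frac\sigma2D\le\tau(f_0-f_{\inf})+\|c_0\|+\kappa_1B. \tag{3.12}
$$

*Proof.* The assumption gives $\tau W\le(1-\sigma)D$. Since $D\le R$, part (a) follows from (3.9).

For (b), add (3.3) to $\tau$ times (3.5) to get
$$
\tau Q+\sigma D\le\tau(f_0-f_{\inf})+\|c_0\|+\tau\kappa_NB+\tfrac12(\tau L+\Gamma)S .
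$$
By (3.4) and (3.11), the last term is at most $\frac\sigma2D+\frac12(\tau L+\Gamma)\kappa_SB$. This proves the second inequality in (3.12). The first follows from Lemma 3.1(a). ∎

Part (b) is [9, Theorem 3.11]. The weighted sum in its proof is all that remains of the merit function, and the rates do not rely on it.

### 3.4. Case II: LICQ

As in [9], LICQ is used in the uniform form
$$
\|J_k^Tc_k\|\ge\sigma_J\|c_k\|\quad\text{for all }k,\text{ with }\sigma_J>0. \tag{3.13}
$$

**Corollary 3.6.** *Under (3.13), Assumption 3.4 holds for every $\sigma\in(0,1)$ with $\tau=(1-\sigma)\kappa_v\sigma_J/\kappa_w$. If also (3.6) holds and $\beta_k=\eta/\sqrt K$, then*
$$
\operatorname{avg}\|c_k\|\le\frac{D}{\nu\kappa_v\sigma_J^2K}=\mathcal O(K^{-1}),\qquad \operatorname{avg}\|\ell_k\|^2=\mathcal O(K^{-1/2}). \tag{3.14}
$$

*Proof.* Lemma 3.1(a) and (3.13) give $\delta_k\ge\kappa_v\sigma_J\|J_k^Tc_k\|\ge\kappa_v\sigma_J^2\|c_k\|$, which is trivial if $c_k=0$. The first inequality and Lemma 3.1(d) give Assumption 3.4, so Corollary 3.5(a) applies. The second inequality and (3.10) bound $\operatorname{avg}\|c_k\|$. ∎

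### 3.5. Case III: No lower bound on the merit parameter

The result of [9] for this case is (3.8), which is already proved. The next bound is additional.

**Corollary 3.7.** *If (3.6) holds and $\beta_k=\eta/\sqrt K$, then*
$$
\operatorname{avg}\|\ell_k\|^2=\mathcal O\Big(K^{-1/2}+\big(\operatorname{avg}\|c_k\|\big)^{1/2}\Big).
$$

*Proof.* Lemma 3.1(d), Lemma 3.1(a) and $\alpha_k\le1$ give $\alpha_kw_k\le\kappa_w(\alpha_k\delta_k\|c_k\|/\kappa_v)^{1/2}$. By the Cauchy–Schwarz inequality,
$$
W\le\kappa_w(D/\kappa_v)^{1/2}\big(K\operatorname{avg}\|c_k\|\big)^{1/2}.
$$
Insert this into (3.9) and use $D\le R$. ∎

Thus the average gradient of the Lagrangian tends to zero whenever the average constraint violation does, however the merit parameter behaves. The multipliers $\bar y_k$ need not remain bounded.

**Remark 3.8 (the constants of [9]).** The statement of [9, Theorem 3.11] contains two misprints, and we compare with what its proof yields.

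- It prints $\tau\|c_0\|$ where its proof and corollaries have $\|c_0\|$. The printed form fails for $f\equiv0$, $c(x)=x$, $x_0=1$, $K=1$ as $\tau,\beta_0\to0$.
- Its constant has $V$ where the bound on $\|v_k\|^2$ gives $V^2$.

So corrected, its constant is
$$
\tfrac12(\tau L+\Gamma)\big(2\theta^2V^2+\kappa_H\kappa_u^2/\zeta+M/\zeta^2\big)+\tau\kappa_N .
$$
This is at least our $\kappa_1$, because $\zeta\le\kappa_H$. (That inequality can fail only if all the null spaces are trivial. Then $u_k=0$, and $\kappa_u^2$ can be deleted from $\kappa_S$.)

Let $\kappa_2$ be the right side of (3.12) with $B=\eta^2$. Inserting $D\le2\kappa_2/\sigma$ and $Q\le\kappa_2/\tau$ into (3.8), (3.9) and (3.14) gives Corollaries 3.12 and 3.13 and Theorem 3.17 of [9]. Inserting $D\le R$ into (3.8) gives its Theorem 3.19. In each case the resulting bound is no larger than the one stated there.

## 4. The Algorithm with Inexact Tangential Steps

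Now let $(u_k,y_k)$ solve (2.2) only approximately, with residuals
$$
\rho_k=H_ku_k+J_k^Ty_k+g_k+H_kv_k,\qquad r_k=J_ku_k .
$$
We use the termination test and the singular value condition of [9, Section 4]. Nothing else is required of the solver.

**Assumption 4.1.** There are $\gamma_r,\gamma_\rho,\bar\sigma>0$ such that, for all $k$, $\|r_k\|\le\gamma_r\beta_k$, $\|\rho_k\|\le\gamma_\rho\beta_k$, and every nonzero singular value of $J_k$ is at least $\bar\sigma$.

Inexactness then moves $s_k$ by $\mathcal O(\beta_k^2)$, and Lemma 3.2 already allows errors of that order. Put $a=\gamma_r/\bar\sigma$ and $b=(\gamma_\rho+\kappa_Ha)/\zeta$.

**Lemma 4.2.** *Under Assumption 4.1, Lemma 3.2 holds with $\|c_0\|$, $\kappa_N$ and $\kappa_S$ replaced respectively by*
$$
\|c_0\|+\gamma_rB,\qquad \tilde\kappa_N=\kappa_N+\kappa_g(a+b),
$$
$$
\tilde\kappa_S=2\theta^2V^2+3a^2\kappa_\beta^2+2\kappa_u^2+2\big(\sqrt M/\zeta+b\kappa_\beta\big)^2 .
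$$

*Proof.* Drop the index $k$. Let $u^*=-P(g+Hv)$ be the exact tangential step, to which Lemma 3.1(b) applies. Put
$$
e=J^+r\in\operatorname{Range}(J^T),\qquad e'=P(\rho-He)\in\operatorname{Null}(J).
$$
Since $u-e\in\operatorname{Null}(J)$, (3.2) gives $u-e=PH(u-e)=u^*+e'$. Hence
$$
u=u^*+e+e',\qquad \|e\|\le a\beta,\qquad \|e'\|\le b\beta .
$$

In the proof of (3.3), the vector $c+Js$ acquires the term $\alpha\beta r$, whose norm is at most $\gamma_r\beta^2$. In the proof of (3.5), $\nabla f^Ts$ acquires the term $\alpha\beta\nabla f^T(e+e')\le\kappa_g(a+b)\beta^2$.

For (3.4), orthogonality and Young's inequality give
$$
\|s\|^2=\alpha^2\|v+\beta e\|^2+\alpha^2\beta^2\|u^*+e'\|^2\le\tfrac32\alpha^2\|v\|^2+\beta^2\big(3\|e\|^2+\|u^*+e'\|^2\big).
$$
We have $\frac32\alpha^2\le2\nu\alpha+2(\alpha-\nu)^2$, the difference being $\frac12(\alpha-2\nu)^2$. The first term on the right is therefore at most $2\nu\mu\alpha\delta+2\theta^2V^2\beta^2$. Finally, by Lemma 3.1(b) and Minkowski's inequality,
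$$
\mathbb E\|u^*+e'\|^2\le2\kappa_u^2+2\,\mathbb E\|(u^*-\bar u)+e'\|^2\le2\kappa_u^2+2\big(\sqrt M/\zeta+b\kappa_\beta\big)^2 .
$$
Summing over $k$ completes the proof. ∎

**Theorem 4.3.** *Under Assumption 4.1, Theorem 3.3 and Corollaries 3.5–3.7 hold for the inexact algorithm, with the replacements of Lemma 4.2. In particular, all the rates in Table 1 hold under (3.6). Under Assumption 3.4 and (3.11),*
$$
\sum_k\mathbb E\big[\nu\beta_k\tau q_k+\tfrac12\nu\sigma\delta_k\big]\le\tau(f_0-f_{\inf})+\|c_0\|+\Big(\tfrac12(\tau L+\Gamma)\tilde\kappa_S+\tau\tilde\kappa_N+\gamma_r\Big)B. \tag{4.1}
$$

*Proof.* Those results use only Lemma 3.2 and parts (a), (c) and (d) of Lemma 3.1. These three parts do not involve the computed step $u_k$. Inequality (4.1) is the second inequality of (3.12), combined with $\alpha_k\ge\nu$. ∎

**Remark 4.4.** Inequality (4.1) is the main estimate of [9, Section 4], where it is stated under the stronger condition $4\nu\mu(\tau L+\Gamma)<\sigma$. The derivation of the constants there needs two corrections.

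- It uses $\kappa_4=a+\gamma_\rho/\zeta$ in place of $a+b$, on the basis of the bound $\|I-PH\|\le1$. That bound fails for $J=(0\ \ 1)$ and $H=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, where the norm is $\sqrt2$.
- It omits the term $\tau\kappa_N$, which accounts for the dependence of $\alpha_k$ on $g_k$. Our proof also dispenses with this term if $\alpha_k$ is chosen before $g_k$ is drawn.

After these corrections, our constants are again no larger. Indeed, $\zeta\le\kappa_H$ gives $b\ge a$, and so $\tilde\kappa_S\le2\theta^2V^2+\tilde\kappa_u$, where $\tilde\kappa_u=2\kappa_u^2+2(\sqrt M/\zeta+(a+b)\kappa_\beta)^2$ is the corrected constant of that name in [9].

## 5. Conclusion

The complexity bounds of O'Neill and Tang follow from three linear inequalities. Two of them bound the predicted constraint decrease and the squared steps, without using any decrease of the objective. The third bounds the first-order measure in terms of $W$, the total cost of the normal steps to the objective. The merit parameter assumption serves only to bound $W$, which explains why the parameter need not enter the stepsize. Whether the same order of argument simplifies the analysis of adaptive stepsizes [8] or of momentum [11] is a question we leave open.
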